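\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Smooth orientation-preserving diffeomorphisms of $\R^n$, $n\ge4$, are compositions of $O(n^3)$ monotone gradients on compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anh, Hai and Manh study general variational inequalities with a monotone couple $(A,F)$ in which $A$ is strongly monotone, so that $I,A,F$ is a chain of two monotone couples. We ask which operators are reached by longer chains. We prove that, for $n\ge4$, every smooth orientation-preserving diffeomorphism of $\R^n$ coincides on any given compact set with a composition of at most $131n^3$ gradients of smooth strongly convex functions. The bound depends neither on the diffeomorphism nor on the set, and no auxiliary variables are used. This is a nonlinear counterpart of Ballantine's theorem on products of positive definite matrices. At least $n$ gradients are needed in general, and in the plane no bound exists. The case $n=3$ is left open. As an application, every strongly monotone general variational inequality in $\R^n$, $n\ge4$, with Lipschitz data and smooth orientation-preserving $A$ is solved by an exponentially convergent network with at most $131n^3$ problem-dependent hidden layers.

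\medskip\noindent
\textbf{Keywords} Monotone couple $\cdot$ General variational inequality $\cdot$ Composition of monotone operators $\cdot$ Triangular map $\cdot$ Optimal transport map $\cdot$ Neural network

\smallskip\noindent
\textbf{Mathematics Subject Classification} 47H05 $\cdot$ 47J20 $\cdot$ 49Q22 $\cdot$ 58D05
\end{abstract}

\section{Introduction and Preliminaries}

Let $\R^n$ carry the Euclidean inner product, let $C\subset\R^n$ be nonempty, closed and convex, and let $A,F:\R^n\to\R^n$. The general variational inequality of Noor \cite{Noor} is the problem
\begin{equation}\label{GVI}
\text{find } x^\dagger \text{ with } Fx^\dagger\in C \text{ and } \langle Ax^\dagger,y-Fx^\dagger\rangle\ge0\quad\forall y\in C. \tag{GVI}
\end{equation}
The couple $(A,F)$ is called $\gamma$-strongly monotone, where $\gamma>0$, if
\[
\langle Ax-Ay,Fx-Fy\rangle\ge\gamma\|x-y\|^2\quad\forall x,y\in\R^n,
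\]
and monotone if this holds with $\gamma=0$. An operator $A$ is (strongly) monotone if the couple $(I,A)$ is.

Anh, Hai and Manh \cite[Theorem 2.1]{AHM} showed that both members of a strongly monotone couple of Lipschitz operators on $\R^n$ are bijections with Lipschitz inverses. Conversely, every such bijection $A$ belongs to the strongly monotone couple $(A,A)$. Their neural networks, however, require among other things that $A$ itself be strongly monotone. To measure the gap between these two settings, call a sequence of Lipschitz operators
\[
I=A_0,\ A_1,\ \dots,\ A_N
\]
a \emph{chain of length $N$} if every couple $(A_{i-1},A_i)$ is strongly monotone. Then $A_N$ is the composition of the $N$ strongly monotone operators $A_iA_{i-1}^{-1}$. The assumption of \cite{AHM} is that $A$ is reached in one step. Do more complicated operators need ever longer chains, or does a fixed length suffice?

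For linear operators a fixed length suffices. By a theorem of Ballantine \cite{Bal}, every real matrix with positive determinant is a product of five symmetric positive definite matrices. The nonlinear analogue of such a factor is the gradient of a convex function. Brenier \cite{Bre} splits off one gradient, but the remaining factor is a general measure-preserving map. Bartlett, Evans and Long \cite{BEL} write smooth bi-Lipschitz maps, on bounded sets, as compositions of maps close to the identity, and these are monotone. Teshima et al.\ \cite{Tes} decompose diffeomorphisms on compact sets into affine maps and maps that change one coordinate. In both works the number of factors depends on the map. Koehler, Mehta and Risteski \cite{KMR} bound the number of coupling layers, but only for linear maps and for the approximation of probability distributions. The question also becomes much easier if the dimension may be doubled, cf.\ \cite{Zha}, since two shears then give $(x,0)\mapsto(x,Ax)\mapsto(0,Ax)$. For recent uses of monotone couples and of composed monotone layers, see \cite{LMT,WDM}. We know of no earlier bound, uniform over nonlinear diffeomorphisms of $\R^n$, $n\ge2$, on the number of monotone or triangular factors needed for exact representation or uniform approximation in the same dimension.

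We prove such a bound for $n\ge4$. If $A$ is a smooth orientation-preserving diffeomorphism of $\R^n$ and $Q$ is compact, then
\[
A=\nabla\varphi_N\circ\dots\circ\nabla\varphi_1\ \text{ on } Q,\qquad N\le131n^3,
\]
with smooth strongly convex functions $\varphi_i$ having Lipschitz gradients (Theorem \ref{th:main}). The restriction on the dimension cannot simply be dropped, as the statement fails for $n=2$ with any bound.

The proof starts from a commutator identity of the kind used by Dennis and Vaserstein \cite{DV} and by Burago, Ivanov and Polterovich \cite{BIP}. That identity bounds lengths which are invariant under conjugation. Ours is not, and the main task is to factor $\psi V\psi^{-1}$, where $V$ moves points along parallel lines and $\psi$ is arbitrary. For $n\ge4$, general position lets us reproduce $\psi$ with few factors near any finite union of disjoint segments. We then compress fine bundles of tubes onto their axes, in the spirit of engulfing \cite{Sta}, by a map that still has few factors after conjugation by $\psi$.

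Section 2 carries out this argument for triangular factors. Section 3 replaces them by gradients. Section 4 applies the result to \eqref{GVI}, and Section 5 gives the lower bounds.

\medskip
We now fix the notation. Smooth means $C^\infty$, products of operators are compositions, and $e_1,\dots,e_n$ is the standard basis. The support of a diffeomorphism is the closure of the set of points that it moves.
\begin{enumerate}
\item $\cD$ is the group of smooth diffeomorphisms of $\R^n$ with positive Jacobian determinant.
\item $\cG$ is the set of operators $\nabla\varphi$ with $\varphi$ smooth and $\lambda I\le\nabla^2\varphi\le LI$ on $\R^n$ for some $0<\lambda\le L$. We have $I\in\cG\subset\cD$, and $\cG$ is closed under inversion. The set of products of $N$ members of $\cG$ is denoted by $\cG^N$.
\item An operator $T\in\cD$ is \emph{triangular} if, in some linear basis,
\[
Tx=\big(T_1(x_1),T_2(x_1,x_2),\dots,T_n(x_1,\dots,x_n)\big),\qquad \partial_iT_i>0 .
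\]
\item The \emph{length} $\ell(f)\le\infty$ of a diffeomorphism $f$ is the least $k$ such that $f$ is a product of $k$ triangular operators and one affine bijection.
\end{enumerate}

\begin{lemma}\label{le:basic}
Let $f,g,\psi,G,V$ be smooth diffeomorphisms of $\R^n$.
\begin{itemize}
\item[\rm(a)] $\ell(fg)\le\ell(f)+\ell(g)$ and $\ell(f^{-1})=\ell(f)$.
\item[\rm(b)] If $g\in\cD$ changes only one coordinate, then $\ell(g)\le1$.
\item[\rm(c)] Every smooth map $g$ with $\sup\|Dg-I\|\le\frac12$ belongs to $\cD$ and has $\ell(g)\le n$.
\item[\rm(d)] If $G=\psi$ on $\supp V$, then $\psi V\psi^{-1}=GVG^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Inverses and affine conjugates of triangular operators are triangular.

(b) Put that coordinate last.

(c) Let $\pi_j$ be the projection onto the first $j$ coordinates. By the contraction principle, $g_j=I+\pi_j(g-I)\in\cD$. We have $g_0=I$ and $g_n=g$, and $g_jg_{j-1}^{-1}$ changes only the $j$th coordinate.

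(d) The set $\supp V$ is $V$-invariant. Hence the two maps agree on $\psi(\supp V)=G(\supp V)$, and both fix every other point.
\end{proof}

\begin{lemma}\label{le:iso}
Let $A\in\cD$ and let $Q$ be compact. There is a smooth path $f_t\in\cD$, $0\le t\le1$, supported in a fixed compact set, with $f_0=I$ and $f_1=A$ on $Q$.
\end{lemma}
\begin{proof}
The maps $x\mapsto tA(0)+\int_0^1DA(stx)x\,ds$ form a smooth path in $\cD$ from $DA(0)$ to $A$. The matrices with positive determinant form a connected set, so there is a smooth path $h_t\in\cD$ from $I$ to $A$. Multiply its velocity field $\dot h_th_t^{-1}$ by a compactly supported smooth function equal to $1$ on $\bigcup_th_t(Q)$, and integrate.
\end{proof}

\begin{lemma}[Ballantine \cite{Bal}]\label{le:bal}
Every real square matrix with positive determinant is a product of five real symmetric positive definite matrices. Consequently, every affine member of $\cD$ lies in $\cG^5$.
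\end{lemma}

\section{Factorization into triangular operators}

Throughout this section $n\ge4$. The first lemma is close to Vaserstein's theorem on matrices depending on parameters \cite{Vas}. We prove the form we need.

\begin{lemma}\label{le:path}
Let $L(t)$, $t\in\R$, be a smooth path of invertible matrices of order $m=n-1$, and let $\widehat L(t,y)=(t,L(t)y)$. Then $\ell(\widehat L)\le8(n-2)+1$.
\end{lemma}
\begin{proof}
Write $\ell(L)$ for $\ell(\widehat L)$. This quantity is subadditive under pointwise products and vanishes on constant paths. It is at most $1$ on paths of lower, or of upper, triangular matrices with positive diagonal. A matrix with positive definite symmetric part has positive leading principal minors. By the LU decomposition, a path of such matrices has length at most $2$.

Let $s_v=I-2vv^T/\|v\|^2$. We claim that $\ell(s_v)\le8$ for every smooth path $v(t)$ of unit vectors. The unit sphere has dimension $m-1\ge2$, so $v$ omits some point $-w$ of it. Put $u=(v+w)/\|v+w\|$. Then $\langle u,v\rangle=\langle u,w\rangle>0$. For unit vectors $a,b$ with $\langle a,b\rangle>0$, the matrix $R(a,b)=s_{a+b}s_a$ is the plane rotation taking $a$ to $b$, and its symmetric part is positive definite. Thus $U=R(u,w)R(v,u)$ is orthogonal, $Uv=w$ and $\ell(U)\le4$. The claim follows from $s_v=U^{-1}s_wU$.

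By the Gram--Schmidt process, $L$ is the product of an orthogonal path $O$ and a path of length at most $1$. Suppose that $O(t)$ fixes $e_1,\dots,e_{j-1}$, where $j\le m-2$. The curve $O(t)e_j$ omits a point $w$ of the unit sphere of $\operatorname{span}(e_j,\dots,e_m)$. Multiply $O$ on the left by $s_{Oe_j-w}$ and then by a suitable constant orthogonal matrix. The resulting path fixes $e_1,\dots,e_j$.

After $m-2$ such steps the path acts only on the last two coordinates. Up to a constant factor it is then $s_v$, with $v=\cos\theta\,e_{m-1}+\sin\theta\,e_m$ for a smooth function $\theta(t)$. Hence $\ell(L)\le8(m-1)+1$.
\end{proof}

\begin{lemma}\label{le:arcs}
Let $\psi\in\cD$ and let $\Gamma$ be a finite union of pairwise disjoint compact segments. There is $G\in\cD$ with $\ell(G)\le9n$ and $G=\psi$ on a neighborhood of $\Gamma$.
\end{lemma}
\begin{proof}
Let $J\subset\R$ be a finite union of disjoint compact intervals and let $c:J\to\R^n$ be a smooth embedding. We first find $E\in\cD$ with
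\begin{equation}\label{straight}
\ell(E)\le2,\qquad Ec(t)=(t,0)\in\R\times\R^{n-1}\quad\forall t\in J.
\end{equation}
The directions of the chords and tangents of $c$ form a null subset of the unit sphere, because $n-1>2$. After a rotation, $\pm e_1$ are not among them. Write $c=(c_1,\bar c)$. Then $\bar c:J\to\R^{n-1}$ is an embedding, so there is a smooth function $q$ on $\R^{n-1}$ with $q(\bar c(t))=t-c_1(t)$. Extend $\bar c$ smoothly to $\R$. The shear $(t,y)\mapsto(t+q(y),y)$ followed by the shear $(t,y)\mapsto(t,y-\bar c(t))$ gives \eqref{straight}.

Prolong the segments of $\Gamma$ slightly and parametrize them by such an embedding $c$, so that $J_0=c^{-1}(\Gamma)$ lies in the interior of $J$. Let $E_1$ and $E_2$ satisfy \eqref{straight} for $c$ and $\psi c$, respectively. Then $E_2\psi E_1^{-1}$ fixes $J\times\{0\}$ pointwise, and its derivative at $(t,0)$ is
\[
\begin{pmatrix}1&b(t)\\0&L(t)\end{pmatrix},\qquad\det L(t)>0,\quad t\in J.
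\]
Extend $L$ to a smooth path of matrices with positive determinant on $\R$. Put $\Lambda(t,y)=(t,y/\varepsilon)$ and
\[
\chi=\Lambda\widehat L^{-1}E_2\psi E_1^{-1}\Lambda^{-1}.
\]
This map fixes $J\times\{0\}$, and $\|D\chi(t,0)-I\|=\varepsilon\|b(t)\|$ for $t\in J$. Fix $\varepsilon>0$ so that this is less than $\frac18$. For all small $\rho>0$ we then have
\[
\|D\chi(t,y)-I\|\le\tfrac18,\qquad\|\chi(t,y)-(t,y)\|\le\tfrac\rho8\qquad(t\in J,\ \|y\|\le\rho).
\]

Take smooth functions $\kappa,\beta$ with values in $[0,1]$ as follows: $\kappa$ is supported in the interior of $J$ and equals $1$ near $J_0$, while $\beta$ is supported in the open unit ball of $\R^{n-1}$, equals $1$ near $0$ and has $\|\nabla\beta\|\le2$. For small $\rho$, the map $g=I+\kappa(t)\beta(y/\rho)(\chi-I)$ satisfies
\[
\|Dg-I\|\le\tfrac18+\big(\max|\kappa'|+\tfrac2\rho\big)\tfrac\rho8\le\tfrac12 .
\]
It equals $\chi$ near $J_0\times\{0\}$. Therefore $G=E_2^{-1}\widehat L\Lambda^{-1}g\Lambda E_1$ equals $\psi$ near $\Gamma$. By Lemmas \ref{le:basic} and \ref{le:path}, $\ell(G)\le4+8(n-2)+1+n\le9n$.
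\end{proof}

The neighborhood in Lemma \ref{le:arcs} may be extremely thin. The next two lemmas pass to sets that are large enough to form a cover.

\begin{lemma}\label{le:cubes}
Let $\psi\in\cD$ and let $K$ be compact. There are open sets $W_0,\dots,W_n$ covering $K$ and operators $G_0,\dots,G_n\in\cD$ such that $\ell(G_j)\le11n$ and, on each connected component of $W_j$, the map $G_j\psi$ has the form $x\mapsto\rho x+b$ with $\rho>0$.
\end{lemma}
\begin{proof}
Put $a=\frac12-\frac1{4n+4}$ and fix $a'\in(a,\frac12)$. Let $\beta:\R^n\to[0,1]$ be smooth, equal to $1$ on $[-a,a]^n$ and supported in $(-\frac12,\frac12)^n$. For $0<h\le1$ and $0\le j\le n$, consider the disjoint cubes
\[
\Delta_c=c+h(-a,a)^n,\qquad c\in h\Big(\Z^n+\tfrac j{n+1}(1,\dots,1)\Big).
\]
Each coordinate of a point falls into a gap between these cubes for at most one $j$. So the $n+1$ families together cover $\R^n$. Let $Z_j$ be the finite set of centers of those cubes of the $j$th family that meet $\psi(K)$. The sets $W_j=\bigcup_{c\in Z_j}\psi^{-1}(\Delta_c)$ cover $K$.

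For $c\in Z_j$ and $0<\rho\le1$, define
\[
k_c(x)=\psi^{-1}c+\rho(x-\psi^{-1}c),\qquad p_c(y)=c+\rho^{-1}\big(\psi k_c\psi^{-1}y-c\big).
\]
Then $p_c(c)=c$ and
\[
Dp_c(y)=D\psi(k_c\psi^{-1}y)\,\big[D\psi(\psi^{-1}y)\big]^{-1}.
\]
For $y\in c+h[-\frac12,\frac12]^n$, the two arguments of $D\psi$ lie in a fixed ball, at distance $O(h)$ from each other. Hence, on this cube,
\[
\|Dp_c(y)-I\|\le Mh,\qquad\|p_c(y)-y\|\le Mh^2,
\]
where $M$ does not depend on $h,j,c$ or $\rho$. We can therefore fix $h$ so small that, for every $j$ and every $\rho$, the map
\[
g(y)=y+\sum_{c\in Z_j}\beta\Big(\frac{y-c}h\Big)\big(p_c(y)-y\big)
\]
satisfies $\|Dg-I\|\le\frac12$ and $g(\Delta_c)\subset c+h[-a',a']^n$.

Now fix $j$. The finite set $Z_j$ lies in a union of disjoint segments. By Lemma \ref{le:arcs}, there is $E\in\cD$ with $\ell(E)\le9n$ and $E=\psi^{-1}$ near $Z_j$. Choose $\rho$ so small that $E=\psi^{-1}$ on all the cubes $c+\rho h[-a',a']^n$, $c\in Z_j$. Since $a'<\frac12$, applying a suitable increasing diffeomorphism of $\R$ to each coordinate gives a triangular operator $\tau$ with
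\[
\tau(y)=c+\rho(y-c)\quad\text{for } y\in c+h[-a',a']^n,\ c\in Z_j .
\]
On $\Delta_c$ we have $\tau g=\psi k_c\psi^{-1}$, with values in $c+\rho h[-a',a']^n$. Thus $G_j=E\tau g$ satisfies $G_j\psi=k_c$ on $\psi^{-1}(\Delta_c)$, and $\ell(G_j)\le9n+1+n\le11n$.
\end{proof}

For $\delta>0$ and $s\in\R$, let
\[
U_{\delta,s}=\big\{x\in\R^n:\ x_i-s\notin\delta(\Z+\tfrac12)\ \text{ for } i=1,\dots,n-1\big\}.
\]
This is the union of the open tubes $\{x:|x_i-p_i|<\delta/2\ \ \forall i<n\}$ over $p\in(s+\delta\Z)^{n-1}$.

\begin{lemma}\label{le:tubes}
Let $\psi\in\cD$ and $R>0$. There is $\delta>0$ with the following property. For every $s\in\R$ and every compact $Y\subset U_{\delta,s}\cap[-R,R]^n$, there is $G\in\cD$ with $\ell(G)\le32n^2$ and $G=\psi$ on $Y$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{le:cubes} with $K=[-R,R]^n$. Choose smooth functions $\eta_j:\R^n\to[0,1]$ with compact support in $W_j$ such that the interiors of the sets $\{\eta_j=1\}$ cover $K$. Choose $\delta$ so that each cube $x+[-\delta,\delta]^n$, $x\in K$, lies in one of the sets $\{\eta_j=1\}$.

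Given $s$ and $Y$, let $\Gamma$ be the union of the segments $\{p\}\times[-R,R]$ over the finitely many tubes that meet $Y$. By Lemma \ref{le:arcs}, there is $E\in\cD$ with $\ell(E)\le9n$ and $E=\psi$ on a neighborhood $\mathcal O$ of $\Gamma$.

Put $X(r)=-\sin(2\pi(r-s)/\delta)$. For $1\le i<n$ and $0\le j\le n$, let $\sigma_{ij}$ be the time-$T$ map of the vector field $\eta_j(x)X(x_i)e_i$. Define
\[
\sigma_j=\sigma_{n-1,j}\cdots\sigma_{1j},\qquad\sigma=\sigma_n\cdots\sigma_0 .
\]
By Lemma \ref{le:basic}(b), $\ell(\sigma)\le n^2$ for every $T$.

We claim that $\sigma(Y)\subset\mathcal O$ for large $T$. Let $x\in Y$ lie in the tube around $p$. Each of the flows preserves $x_n$ and can move a coordinate $x_i$ only towards $p_i$. So the whole motion of $x$ takes place in $x+[-\delta,\delta]^n$, where some $\eta_j$ is identically $1$. During $\sigma_j$, each coordinate $x_i$, $i<n$, follows the equation $\dot r=X(r)$ for time $T$. Since $Y$ is compact, the initial values of $|x_i-p_i|$ are bounded away from $\delta/2$. Their final values therefore tend to $0$ as $T\to\infty$, uniformly on $Y$. This proves the claim, and we fix such a $T$.

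The map $\sigma_{ij}$ is supported in $W_j$ and preserves each component of $W_j$. On each component $G_j\psi$ has the form $\rho x+b$. It follows that $(G_j\psi)\sigma_{ij}(G_j\psi)^{-1}$ changes only the $i$th coordinate. Consequently,
\[
\ell(\psi\sigma_j\psi^{-1})\le2\ell(G_j)+n-1\le23n,\qquad\ell(\psi\sigma\psi^{-1})\le23n(n+1).
\]
Put $G=(\psi\sigma\psi^{-1})^{-1}E\sigma$. On $Y$ we have $E\sigma=\psi\sigma$, and hence $G=\psi$. Finally,
\[
\ell(G)\le23n(n+1)+9n+n^2\le32n^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{th:tri}
Let $n\ge4$, and let $f_t\in\cD$, $0\le t\le1$, be a smooth path supported in a fixed compact set, with $f_0=I$. Then $\ell(f_1)\le65n^3$.
\end{theorem}
\begin{proof}
After an affine conjugation, the supports lie in a compact subset of $\Omega=(0,1)^n$. Choose an integer $q$ so that the maps $g_k=f_{k/q}f_{(k-1)/q}^{-1}$, $1\le k\le q$, satisfy $\|Dg_k-I\|\le\frac12$. Let $Sx=x+e_n$, and put
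\[
\psi=\prod_{k=1}^qS^kf_{k/q}S^{-k},\qquad\Theta=\prod_{k=1}^qS^kg_kS^{-k}.
\]
In each product the factors are supported in the disjoint cubes $S^k\Omega$. In particular $\|D\Theta-I\|\le\frac12$, so $\ell(\Theta)\le n$. Comparing both sides on each cube gives
\begin{equation}\label{comm}
\psi\,(S\psi S^{-1})^{-1}=\Theta\,S^{q+1}f_1^{-1}S^{-q-1}.
\end{equation}

Take $\delta$ from Lemma \ref{le:tubes} for this $\psi$ and $R=q+3$. Write $U_{\delta,j\delta/n}=U_j\times\R$ for $j=1,\dots,n$. The $n$ open sets $U_j$ cover $\R^{n-1}$, because each of the $n-1$ coordinates excludes at most one $j$. Choose smooth $\zeta_j\ge0$ with compact support in $U_j\cap(-1,2)^{n-1}$ and $\sum_j\zeta_j=1$ on $[0,1]^{n-1}$. Choose a smooth function $\kappa$ supported in $(-1,R)$ and equal to $1$ on $[0,q+2]$. Let $V_j$ be the time-one map of the field $\zeta_j(x_1,\dots,x_{n-1})\kappa(x_n)e_n$, and let $V=V_1\cdots V_n$.

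The maps $V_j$ and $V$ change only the last coordinate. Moreover, $V=S$ on $[0,1]^{n-1}\times[0,q+1]$, which contains $\supp\psi$. By Lemma \ref{le:basic}(d), $S\psi S^{-1}=V\psi V^{-1}$. The left side of \eqref{comm} is therefore $\psi V\psi^{-1}V^{-1}$, and
\[
\ell(f_1)\le\ell(\Theta)+\ell(V)+\sum_{j=1}^n\ell(\psi V_j\psi^{-1}).
\]
By Lemma \ref{le:tubes}, $\psi$ agrees on $\supp V_j$ with an operator of length at most $32n^2$. Lemma \ref{le:basic}(d) now gives $\ell(\psi V_j\psi^{-1})\le64n^2+1$. Hence $\ell(f_1)\le64n^3+2n+1\le65n^3$.
\end{proof}

\section{Factorization into monotone gradients}

We first approximate triangular operators by gradients, and then remove the error. The approximation uses the anisotropic scaling under which Brenier maps converge to Knothe maps, see \cite{CGS}. Convergence in $C^\infty_{\rm loc}$ means uniform convergence of all derivatives on compact sets.

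\begin{lemma}\label{le:approx}
Every triangular operator is a limit in $C^\infty_{\rm loc}$ of members of $\cG^2$.
\end{lemma}
\begin{proof}
Write the operator as $B^{-1}TB$, with $B$ linear and $T$ triangular in the standard basis. Put
\[
\varphi_\varepsilon(x)=\sum_{j=1}^n\varepsilon^j\int_0^{x_j}T_j(x_1,\dots,x_{j-1},s)\,ds,\qquad P_\varepsilon=\diag(\varepsilon,\dots,\varepsilon^n).
\]
The $j$th summand depends only on $x_1,\dots,x_j$. Hence, as $\varepsilon\downarrow0$,
\[
P_\varepsilon^{-1}\nabla\varphi_\varepsilon\to T,\qquad P_\varepsilon^{-1/2}\nabla^2\varphi_\varepsilon\,P_\varepsilon^{-1/2}\to\diag(\partial_1T_1,\dots,\partial_nT_n)
\]
in $C^\infty_{\rm loc}$. Given $R>0$, the Hessian of $\varphi_\varepsilon$ is thus positive definite on $\{\|x\|\le R+1\}$ for all small $\varepsilon$.

Let $\kappa$ be a compactly supported smooth function equal to $1$ near this ball. Let $\omega$ be smooth and convex, with $\omega=0$ on $[0,R]$ and $\omega''=1$ on $[R+1,\infty)$. The Hessian of $\omega(\|x\|)$ is bounded and positive semidefinite, and it is uniformly positive definite for $\|x\|\ge R+1$. For large $M$, the function $\varphi=\kappa\varphi_\varepsilon+M\omega(\|\cdot\|)$ therefore has $\nabla\varphi\in\cG$, and it equals $\varphi_\varepsilon$ for $\|x\|\le R$. Finally,
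\[
B^{-1}P_\varepsilon^{-1}(\nabla\varphi)B=(B^TP_\varepsilon B)^{-1}\,\nabla(\varphi\circ B)\in\cG^2 .
\]
Letting $R\to\infty$, with $\varepsilon\to0$ fast enough, completes the proof.
\end{proof}

In the next lemma the usual loss of derivatives is avoided by solving an elliptic equation for the quadratic terms, as in G\"unther's treatment of isometric embeddings \cite{Gun}.

\begin{lemma}\label{le:local}
Fix $p>0$ and an integer $s>n/2+1$. Let $\mathcal E$ be the Sobolev space $H^s(\R^n/p\Z^n;\R^n)$, with norm $\|\cdot\|_s$. If $u\in\mathcal E$ is smooth and $\|u\|_s$ is small enough, then $I+u\in\cG^{4n}$.
\end{lemma}
\begin{proof}
Write $\curl v=Dv-Dv^T$. For $2\le i\le2n$, let $H_i$ be the symmetric matrix whose $(k,l)$ entry is $1$ if $k+l=i$ and $0$ otherwise. The matrices $S_1=I$ and $S_i=I+\frac12H_i$ are positive definite. The numbers $\langle\eta,H_i\xi\rangle$ are the coefficients of the polynomial $(\sum_k\eta_kt^k)(\sum_l\xi_lt^l)$, so they do not all vanish if $\eta,\xi\ne0$. Hence
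\[
M(\xi)=\sum_{i=1}^{2n}S_i\xi\xi^TS_i
\]
is positive definite for $\xi\ne0$. Let $R_i$ be the Fourier multiplier with symbol $\xi\xi^TS_iM(\xi)^{-1}$ for $\xi\ne0$. At $\xi=0$, let the symbol be $I$ for $i=1$ and $0$ for $i>1$. These symbols are real, even and bounded. So $R_i$ is bounded on $\mathcal E$, and
\begin{equation}\label{lin}
\curl R_iw=0,\qquad\sum_iS_iR_iw=w\qquad\forall w\in\mathcal E .
\end{equation}

For $a,v\in\mathcal E$, let $\mathcal B(a,v)$ be the divergence-free, mean-zero part of the field $Dv^Ta$. The second derivatives of $v$ cancel in the curl, which leaves
\begin{equation}\label{bil}
\curl\mathcal B(a,v)=Dv^TDa-Da^TDv .
\end{equation}
For divergence-free fields $w$ of mean zero, $\|w\|_s\le\mathrm{const}\,\|\curl w\|_{s-1}$. Since $H^{s-1}$ is an algebra, $\mathcal B$ is a bounded bilinear map $\mathcal E\times\mathcal E\to\mathcal E$.

For $v=(v_1,\dots,v_{2n})\in\mathcal E^{2n}$, put $a_0=0$ and $a_i=\sum_{k\le i}S_kv_k$. Consider the system
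\begin{equation}\label{sys}
v_i=\mathcal B(a_{i-1},v_i)+R_i\Big(u-\sum_kS_k\mathcal B(a_{k-1},v_k)\Big),\qquad i=1,\dots,2n .
\end{equation}
Its right side is a bounded linear function of $u$ plus a bounded quadratic function of $v$. By the implicit function theorem, for small $u$ it has a unique small solution $v(u)$, which depends smoothly on $u$ and vanishes at $u=0$. By uniqueness, $u\mapsto v(u)$ commutes with translations. If $u$ is smooth, then $y\mapsto u(\cdot+y)$ is a smooth map into $\mathcal E$, and hence so is $y\mapsto v_i(\cdot+y)$. Evaluating at $0$ shows that $v_i$ is smooth.

The fields $v_i$ and $a_i$ are small in $C^1$, so $A_i=I+a_i\in\cD$. By \eqref{lin}--\eqref{sys}, we have $a_{2n}=u$ and
\[
Dv_i-Dv_i^T=Dv_i^TDa_{i-1}-Da_{i-1}^TDv_i .
\]
This says that $DA_{i-1}^TDv_i$ is symmetric. Then $Dv_i\,(DA_{i-1})^{-1}$ is symmetric too, and it is uniformly small. Therefore the operator $S_i^{-1}+v_i\circ A_{i-1}^{-1}$ belongs to $\cG$, and
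\[
A_iA_{i-1}^{-1}=S_i\big(S_i^{-1}+v_i\circ A_{i-1}^{-1}\big)\in\cG^2 .
\]
Since $A_0=I$ and $A_{2n}=I+u$, the lemma follows.
\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge4$, let $A$ be a smooth orientation-preserving diffeomorphism of $\R^n$, and let $Q\subset\R^n$ be compact. There are $N\le131n^3$ smooth strongly convex functions $\varphi_1,\dots,\varphi_N$ on $\R^n$, with Lipschitz gradients, such that
\[
A=\nabla\varphi_N\circ\dots\circ\nabla\varphi_1\quad\text{on } Q .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{le:iso} and Theorem \ref{th:tri}, there is $f\in\cD$ with $f=A$ on $Q$ and $\ell(f)\le65n^3$. The affine factor of $f$ preserves orientation, since $f$ and the triangular factors do. Composition is continuous in $C^\infty_{\rm loc}$. By Lemmas \ref{le:bal} and \ref{le:approx}, there are $F_\nu\in\cG^{130n^3+5}$ with $F_\nu\to f$ in $C^\infty_{\rm loc}$.

Let $B$ be a ball containing all points within distance $1$ of $Q$. Take a smooth function $\kappa$ equal to $1$ on $B$ and supported in a cube $(-p/2,p/2)^n$. Let $u_\nu$ be the $p\Z^n$-periodic extension of $\kappa\cdot(f^{-1}F_\nu-I)$. Then $\|u_\nu\|_s\to0$. Fix $\nu$ so large that $\sup\|u_\nu\|\le1$ and, by Lemma \ref{le:local}, $g=I+u_\nu\in\cG^{4n}$.

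We have $F_\nu=fg$ on $B$ and $g^{-1}(Q)\subset B$. Hence $F_\nu g^{-1}=f=A$ on $Q$. Since $g^{-1}\in\cG^{4n}$, the number of factors is $130n^3+4n+5\le131n^3$.
\end{proof}

\begin{corollary}\label{co:chain}
Let $n\ge4$ and let $(A,F)$ be a strongly monotone couple of Lipschitz operators on $\R^n$, with $A$ smooth and $\det DA>0$. For every compact $Q$ there is a chain $I=A_0,\dots,A_N$ of bi-Lipschitz diffeomorphisms with $N\le131n^3$ and $A_N=A$ on $Q$.
\end{corollary}
\begin{proof}
By \cite[Theorem 2.1]{AHM}, $A$ is a bijection with Lipschitz inverse, so $A\in\cD$. Put $A_i=\nabla\varphi_i\circ\dots\circ\nabla\varphi_1$. These operators are bi-Lipschitz. If $\varphi_i$ is $\lambda_i$-strongly convex, then
\[
\langle A_ix-A_iy,A_{i-1}x-A_{i-1}y\rangle\ge\lambda_i\|A_{i-1}x-A_{i-1}y\|^2 ,
\]
so the couple $(A_{i-1},A_i)$ is strongly monotone.
\end{proof}

\begin{remark}
Every product of members of $\cG$ lies in $\cD$. For $n\ge4$, Theorem \ref{th:main} therefore describes exactly the restrictions of such products to compact sets, and nothing is gained by using more than $131n^3$ factors. Each $\nabla\varphi_i$ is an optimal transport map for the quadratic cost \cite{Bre}. So the motion of a compactly supported mass distribution by any $A\in\cD$ is achieved, point by point, in at most $131n^3$ optimal transport steps.
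\end{remark}

\section{A layered neural network}

Let $P$ be the metric projection onto $C$. For a strongly monotone couple with $A$ linear, self-adjoint and positive definite, it is shown in \cite[Section 3]{AHM} that the network $\dot x=P(Fx-\mu Ax)-Fx$ converges exponentially for large $\mu$. For nonlinear and nonmonotone $A$, we attach one hidden layer $z_i\in\R^n$ to each link of a chain and separate the time scales, as is usual for singularly perturbed systems:
\begin{equation}\label{NN}
\begin{cases}
\dot z_i=\varepsilon^i\,(z_{i+1}-A_{i+1}z_0),&0\le i<N,\\
\dot z_N=\varepsilon^N\big(P(Fz_0-\mu Az_0)-Fz_0\big),\\
z_i(0)=A_i\bar x,&0\le i\le N .
\end{cases}
\end{equation}

\begin{theorem}\label{th:NN}
Let $n\ge4$ and let $(A,F)$ be a $\gamma$-strongly monotone couple of Lipschitz operators on $\R^n$, with $A$ smooth and $\det DA>0$. Let $\mu>L_F^2/(4\gamma)$, where $L_F$ is a Lipschitz constant of $F$. Let $x^\dagger$ be the solution of \eqref{GVI}, let $\bar x\in\R^n$, and let $Q$ be a compact set containing
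\[
\{x:\ \|Ax-Ax^\dagger\|\le2\|A\bar x-Ax^\dagger\|\}.
\]
Take the chain of Corollary \ref{co:chain}, so that $N\le131n^3$. Then, for all small $\varepsilon>0$, the solution of \eqref{NN} satisfies $z_0(t)\to x^\dagger$ exponentially.
\end{theorem}
\begin{proof}
The solution $x^\dagger$ exists and is unique by \cite[Theorem 2.1]{AHM}. Put $r(x)=Fx-P(Fx-\mu Ax)$, so that $r(x^\dagger)=0$. As in \cite{AHM}, the projection inequality and \eqref{GVI} give
\[
\big\langle Fx-Fx^\dagger-r(x),\ r(x)-\mu(Ax-Ax^\dagger)\big\rangle\ge0 .
\]
It follows that
\begin{equation}\label{res}
\langle Ax-Ax^\dagger,r(x)\rangle\ge\Big(\gamma-\frac{L_F^2}{4\mu}\Big)\|x-x^\dagger\|^2 .
\end{equation}
The Lipschitz operator $A_{N+1}=rA^{-1}A_N$ equals $r$ on $Q$. We first study \eqref{NN} with its last equation replaced by $\dot z_N=-\varepsilon^NA_{N+1}z_0$. Both systems have Lipschitz right sides, and so have unique global solutions.

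Put $x_{N+1}=x^\dagger$ and, for $0\le i\le N$, put $x_i=A_i^{-1}z_i$ and $d_i=z_i-A_ix_{i+1}$. Then
\[
\dot z_i=-\varepsilon^i(A_{i+1}x_0-A_{i+1}x_{i+1}),\qquad0\le i\le N .
\]
By the chain property, \eqref{res} and the Lipschitz bounds, there are $c,M>0$, independent of $\varepsilon$, such that
\begin{align*}
\langle d_i,A_{i+1}x_i-A_{i+1}x_{i+1}\rangle&\ge c\|d_i\|^2&&(i\le N),\\
\|A_kx_0-A_kx_i\|&\le M\sum_{j<i}\|d_j\|&&(i,k\le N+1),
\end{align*}
and such that $A_iA_{i+1}^{-1}$ is $M$-Lipschitz for $i<N$. Hence, for almost every $t$,
\[
\frac d{dt}\|d_i\|\le\varepsilon^i\Big(-c\|d_i\|+M\sum_{j<i}\|d_j\|+\varepsilon M^2\sum_{j\le N}\|d_j\|\Big).
\]

Choose $\omega\in(0,\frac12]$ with $2M\omega\le\min\{1,c/4\}$, and let $\varepsilon\le1$ satisfy $2\varepsilon M^2\omega^{-N}\le c/4$. Put $m(t)=\max_i\omega^{i-N}\|d_i(t)\|$. For almost every $t$, with $i$ a maximizing index,
\[
\dot m\le\varepsilon^i\big(-c+2M\omega+2\varepsilon M^2\omega^{-N}\big)m\le-\tfrac12c\,\varepsilon^Nm .
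\]
Since $\|z_0-x^\dagger\|\le2Mm$, the modified network converges exponentially. Moreover, $m(0)=\|A\bar x-Ax^\dagger\|$ and
\[
\|A_Nz_0-Ax^\dagger\|\le\|d_N\|+M\sum_{j<N}\|d_j\|\le2m(0).
\]
Thus $A_Nz_0\in A(Q)=A_N(Q)$, that is, $z_0(t)\in Q$ for all $t\ge0$. The trajectory is therefore the solution of \eqref{NN}.
\end{proof}

\begin{remark}
If $\det DA<0$, a reflection of the variable $x$ reduces \eqref{GVI} to the case above. Theorem \ref{th:NN} is a statement about the number of layers only. The operators $A_i$ depend on $A$ and $Q$, their construction uses the inverse of $A$, and we give no bound on their condition numbers or on the rate of convergence.
\end{remark}

\section{Examples}

\begin{example}[no bound in the plane]\label{ex:plane}
Identify $\R^2$ with $\mathbb C$ and fix an integer $k\ge1$. Let $\theta$ be a smooth function with $\theta(r)=0$ for $r\le1$ and $\theta(r)=2\pi k$ for $r\ge2$. The operator $Az=ze^{\mathrm i\theta(|z|)}$ belongs to $\cD$ and is the identity outside an annulus. So $(A,A)$ is a strongly monotone couple of Lipschitz operators.

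Suppose that $M_1,\dots,M_N:\R^2\to\R^2$ are continuous, injective and monotone, and that
\[
|M_N\cdots M_1z-Az|\le\tfrac14\quad\text{for }|z|\le2 .
\]
For $1\le r\le2$, put $w_0(r)=r$, $w_{N+1}(r)=A(r)$ and
\[
w_j(r)=M_j\cdots M_1(r)-M_j\cdots M_1(0),\qquad1\le j\le N .
\]
These functions do not vanish. Monotonicity gives $\operatorname{Re}(w_j/w_{j-1})\ge0$ for $j\le N$. The same holds for $j=N+1$, because $|w_N-w_{N+1}|\le\frac12<|w_{N+1}|$. So the argument of each of the $N+1$ quotients changes by at most $\pi$ on $[1,2]$. Their product is $e^{\mathrm i\theta(r)}$, and therefore $N\ge2k-1$.

As $k$ is arbitrary, Theorem \ref{th:main} and Corollary \ref{co:chain} fail for $n=2$ with any bound on $N$, even if equality is relaxed to uniform approximation.
\end{example}

\begin{example}[at least $n$ gradients]\label{ex:jets}
Let $n\ge2$. Consider a composition of $n-1$ smooth gradients that fixes $0$. Replacing each factor by $\nabla\varphi(p+\cdot)-\nabla\varphi(p)$ for a suitable $p$, we may assume that every factor fixes $0$. The Taylor polynomial of degree $r$ of the composition then depends polynomially on those of degree $r+1$ of the potentials. These involve at most $(n-1)\binom{n+r+1}n$ parameters.

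The polynomial maps of degree at most $r$ that fix $0$ form a space of dimension $n\binom{n+r}n-n$, which is larger when $r$ is large. The attainable Taylor polynomials thus form a null set. Choose an unattainable $I+q$ with small coefficients, and a compactly supported smooth function $\kappa$ equal to $1$ near $0$. Then $A=I+\kappa q$ belongs to $\cD$, and on no neighborhood of $0$ is it a composition of fewer than $n$ smooth gradients. Unlike Ballantine's bound, the bound in Theorem \ref{th:main} must grow with the dimension.
\end{example}

\section{Conclusions}

For $n\ge4$, chains of strongly monotone couples of length at most $131n^3$ reach every smooth orientation-preserving diffeomorphism of $\R^n$ on every compact set, and all the links can be gradients of convex functions. The least number of such gradients that always suffices lies between $n$ and $131n^3$. In the plane, twisting forces chains of unbounded length.

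\medskip\noindent
\textbf{Open questions.} \emph{Is there a uniform bound for $n=3$?} By the proofs above, it would suffice to establish Lemma \ref{le:arcs} in $\R^3$ with any constant in place of $9n$. \emph{For $n\ge4$, do $O(n)$ gradients suffice? Is there a bound independent of $n\ge4$ if the factors are only required to be strongly monotone?}

\end{document}
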